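\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Fill the Access Points First: A Short Proof of the Cache Allocation Theorem for Mobile Hybrid IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Do, Jeon, and Shin found the order-optimal number of replicas of each content object in a multihop network where both mobile devices and femto access points (FAPs) have finite caches. Their theorem assumes a Zipf popularity with exponent below $3/2$, power-law scaling with a sublinear library, and a total FAP storage of at least the order of the total device storage. We give a short proof under the same assumptions. The FAP caches are water-filled as if there were no devices, and the device caches are then water-filled on top. One tangent-line inequality shows that this is exactly optimal for the real-valued problem in large networks, and estimates of the two water levels give the theorem. Rounding to integers costs a factor $1+o(1)$. With delay measured by the mean hop count and throughput by the mean load of a routing cell, we also rederive the order-optimal throughput--delay trade-off for every Zipf exponent, including logarithmic factors at the exponents $1$ and $3/2$. For some parameters, FAPs of bounded rate cannot sustain this mean-load throughput.
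\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
In a multihop wireless network, a request is cheap to serve when a copy of the requested object is cached nearby. Since storage is limited, one has to decide how many copies each object receives. In a hybrid Internet-of-Things (IoT) network, the copies come from two sources: many mobile devices with small caches, and fewer femto access points (FAPs) with large ones. The two budgets cannot simply be pooled, because the FAPs can supply at most one useful copy of an object each. This paper gives a short solution of the resulting allocation problem.

\subsection{Prior Work}
Gupta and Kumar~\cite{GK} began the study of throughput scaling in large wireless networks. El Gamal et al.~\cite{EMPS} related throughput to delay through the size of the routing cells. With caches, an object that has $x$ replicas lies at a distance of order $x^{-1/2}$ from a typical user. This leads to replication in proportion to the $2/3$ power of popularity, a rule that goes back to Jin and Wang~\cite{JW}. Gitzenis et al.~\cite{GPT} truncated the rule to respect upper and lower limits on the replica counts, and derived its scaling laws under Zipf popularity. Related laws were found for physical layer caching~\cite{LL} and for mobile networks~\cite{AGL}. Mahdian and Yeh~\cite{MY} treated static random networks, also with base stations that can access the whole library.

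The problem with two finite budgets was posed by Do, Jeon, and Shin~\cite{DJS}. Their central result is the allocation theorem \cite[Theorem~2]{DJS}, from which they deduce a placement for each tier and the order-optimal throughput--delay trade-off. We know of no proof other than theirs. It classifies the objects by the tier that dominates in the unknown optimum, sets up two Karush--Kuhn--Tucker systems, and proves a monotonicity lemma. It then treats two cases according to the relative order of the multipliers. In both it excludes saturation of the devices by contradiction, and in the second it locates a breakpoint by a further optimization.

Our tools are classical. Proving optimality by comparing marginal returns is the principle known as Gibbs' lemma; see the survey~\cite{Pat}. Water-filling of a single helper tier, for a different objective, appears in~\cite{Rao}. Pouring one budget on top of another is the basic step of iterative water-filling~\cite{YRBC}. Our observation is that in the present problem a single pass, with the FAPs first, already ends at the joint optimum.

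\subsection{Main Contributions}
All results assume the scaling conditions of~\cite{DJS}, recalled in \eqref{scaling}. Theorems are numbered like their counterparts there.
\begin{itemize}
\item We prove the allocation theorem (Theorem~\ref{thm:alloc}) on its full range of Zipf exponents, $0<\alpha<3/2$. The proof consists of the formula \eqref{fill} and the two short appendices. The optimum is written down at the start, so no classification of the objects or monotonicity lemma is needed, and both cases of the theorem are read off from one expression.
\item The argument identifies the exact optimum of the real-valued problem for large $n$, shows that its total replica counts are unique, and justifies rounding. The placement in \cite[Proposition~1]{DJS} follows in a few lines.
\item We derive the trade-off of \cite[Theorem~3]{DJS} for all $\alpha>0$, and supply logarithmic factors omitted there at $\alpha=1$ and $\alpha=3/2$. Here delay is the mean hop count and throughput is the reciprocal of the mean cell load, which gives the expressions optimized in~\cite{DJS}. We do not prove the further assertion of~\cite{DJS} that the load of every cell is at most of the order of the mean. Remark~\ref{rem:bottleneck} shows that it can fail. The allocation theorem does not depend on it.
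\end{itemize}
No result of the cited papers is used in our proofs.

\subsection{Organization}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tradeoff} expresses the trade-off through one cost function. Section~\ref{sec:alloc} minimizes this cost, and Section~\ref{sec:end} concludes. The appendices prove the allocation theorem.

\subsection{Notations}
We write $x^+=\max\{x,0\}$, $H_r(k)=\sum_{m=1}^k m^{-r}$, and $g\asymp h$ for $g=\Theta(h)$. The number $n$ of devices is always taken sufficiently large. Implied constants may depend on the fixed parameters of the model, but not on $n$, on the object $m$, or on the allocation. Comparison with an integral shows that $H_r(k)$ has order $k^{1-r}$, $\log k$, or $1$ for $0<r<1$, $r=1$, or $r>1$, respectively, and that
\begin{equation}\label{sum}
\sum_{1\le m\le t}m^{-r}\le \frac{t^{1-r}}{1-r}\qquad\text{for } 0<r<1 \text{ and real } t>0.
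\end{equation}

\section{Network Model and Performance Metrics}\label{sec:model}
This section recalls the setting of~\cite{DJS} and specifies how performance is measured.

\subsection{Network Model}
The unit square is divided into $f$ equal square femto cells, with an FAP at the center of each. It also contains $n$ devices that perform independent random walks. We use only that their positions at a given time are independent and uniform. The library has $M$ objects of equal size. A device can store $K\ge1$ objects and an FAP can store $L$. (In~\cite{DJS}, $f$, $K$, and $L$ are written $f(n)$, $K_n$, and $K_{FAP}$.) The standing assumptions are
\begin{equation}\label{scaling}
f\asymp n^{\delta},\quad M\asymp n^{\gamma},\quad L\asymp n^{\beta},\quad K\asymp1,
\qquad 0<\beta<\gamma<1,\quad 1-\beta\le\delta<1 .
\end{equation}
In particular, $f=o(n)$, $n/f=O(L)$, $L=o(M)$, and $fL/M\to\infty$. Object $m\in\{1,\dots,M\}$ is requested with probability $p_m=m^{-\alpha}/H_\alpha(M)$, where $\alpha>0$.

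An \emph{allocation} $(A,B)$ gives object $m$ a number $A_m$ of device replicas and a number $B_m$ of FAP replicas, subject to
\begin{gather}
\sum_{m=1}^M A_m\le nK,\qquad \sum_{m=1}^M B_m\le fL,\qquad A_m\ge0,\qquad 0\le B_m\le f,\label{budget}\\
A_m\le n,\qquad A_m+B_m\ge1.\label{extra}
\end{gather}
For an integer allocation, the holders of object $m$ are a uniformly random set of $A_m$ devices and a uniformly random set of $B_m$ FAPs.

\subsection{Performance Metrics}
A request travels to the closest holder, and the object travels back, through square routing cells of area $a$, where $a=\Omega(\log n/n)$ and $a\le1$. Let $R$ be the initial distance from the requester to that holder. The requester is treated as a uniform point independent of the holders, so its own cache is ignored, as in~\cite{MY}. Following the proof of \cite[Theorem~1]{DJS}, we charge the request $R/\sqrt a$ hops, without rounding and whatever the type of the holder.

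\begin{definition}[Delay]\label{def:delay}
The delay is the mean hop count $D(n)=\mathbb E[R]/\sqrt a$.
\end{definition}

\begin{definition}[Throughput]\label{def:thr}
One request from each device produces $nD(n)$ hops on average, shared among $1/a$ routing cells. The throughput is the reciprocal of the mean load per cell, $\lambda(n)=1/(naD(n))$.
\end{definition}

In~\cite{DJS}, delay and throughput are introduced as long-run time averages and are then identified with the expressions \eqref{Dlambda} below. Our statements about the trade-off refer to Definitions~\ref{def:delay} and~\ref{def:thr}, which yield the same expressions.

\section{Throughput--Delay Trade-off}\label{sec:tradeoff}
In this section, we show that the orders of both metrics depend on the allocation only through its \emph{cost}
\[
J(A,B)=\sum_{m=1}^M\frac{p_m}{\sqrt{A_m+B_m}} .
\]
The next lemma is stated in~\cite{DJS}. For independent uniform holders it is \cite[Lemma~3]{MY}. We include a proof that covers the grid of FAPs.

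\begin{lemma}\label{lem:dist}
Under any integer allocation, the distance $R_m$ from the requester to the closest holder of object $m$ satisfies $\mathbb E[R_m]\asymp(A_m+B_m)^{-1/2}$.
\end{lemma}

\begin{IEEEproof}
The union bound gives $\Pr(R_m\le r)\le\pi r^2(A_m+B_m)$. Choosing $r$ so that the right side is $1/2$ proves the lower bound.

For the upper bound, fix the requester and let $0<r\le\sqrt2$. The requester lies in some subsquare $Q$ of the network with diameter $r$ and area $r^2/2$. Hence $\Pr(R_m>r)\le(1-r^2/2)^{A_m}\le e^{-A_mr^2/2}$. At least a fraction $r^2/2$ of the femto cells meet $Q$, and their FAPs are within distance $r+\sqrt{2/f}$ of the requester. Sampling without replacement only lowers the probability of missing them all, so $\Pr(R_m>r+\sqrt{2/f})\le e^{-B_mr^2/2}$. Both exponential bounds are trivial for $r>\sqrt2$. Integrating over $r$ and using $B_m\le f$ gives $\mathbb E[R_m]=O(\max\{A_m,B_m\}^{-1/2})$.
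\end{IEEEproof}

\begin{thm}\label{thm:tradeoff}
Under Definitions~\ref{def:delay} and~\ref{def:thr}, an integer allocation of cost $J$ has
\begin{equation}\label{Dlambda}
D(n)\asymp\frac{J}{\sqrt a},\qquad
\lambda(n)\asymp\frac1{nJ\sqrt a},\qquad\text{and hence}\qquad
\lambda(n)\asymp\frac{D(n)}{nJ^2}.
\end{equation}
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:dist}, $\mathbb E[R]=\sum_m p_m\mathbb E[R_m]\asymp J$. Substitute this into the definitions.
\end{IEEEproof}

\section{Order-Optimal Cache Allocation Strategy}\label{sec:alloc}
In this section, we construct the optimal allocation and then evaluate its cost.

\subsection{Problem Formulation}
By Theorem~\ref{thm:tradeoff}, the best trade-off belongs to the allocation of least cost. As in \cite[(9)]{DJS}, we allow real replica counts and consider
\begin{equation}\label{problem}
J^*=\min\{J(A,B): (A,B)\text{ satisfies \eqref{budget} and \eqref{extra}}\}.
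\end{equation}
An allocation is \emph{order-optimal} if its cost is $O(J^*)$.

\subsection{Analytical Results}
Put $s=2\alpha/3$. We fill the FAPs first and the devices second:
\begin{equation}\label{fill}
B_m^*=\min\{f,\;vm^{-s}\},\qquad A_m^*=\left(um^{-s}-B_m^*\right)^+ .
\end{equation}
The level $v>0$ is chosen so that $\sum_mB_m^*=fL$, and then the level $u>0$ is chosen so that $\sum_mA_m^*=nK$. Both exist by continuity, since the first sum runs from $0$ to $fM>fL$ and the second from $0$ to infinity. The total number of replicas of object $m$ is
\begin{equation}\label{total}
X_m=A_m^*+B_m^*=\max\{um^{-s},\;B_m^*\}.
\end{equation}

\begin{lemma}\label{lem:opt}
Every pair $(A,B)$ satisfying \eqref{budget} has $J(A,B)\ge J(A^*,B^*)$, with equality only if $A_m+B_m=X_m$ for all $m$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

What remains is to estimate $u$ and $v$. The answer involves two real breakpoints and two scales,
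\begin{align*}
m_1&=\frac nf\asymp n^{1-\delta},&
U&=fm_1^s\asymp n^{\delta+(1-\delta)\frac{2\alpha}3},\\
m_2&=M\left(\frac LM\right)^{1/s}\asymp n^{\gamma-(\gamma-\beta)\frac3{2\alpha}},&
V&=fm_2^s=fLM^{s-1}\asymp n^{\beta+\delta-\gamma\left(1-\frac{2\alpha}3\right)}.
\end{align*}

\begin{thm}\label{thm:alloc}
Assume \eqref{scaling} and $0<\alpha<3/2$. For large $n$, the pair $(A^*,B^*)$ solves \eqref{problem}, and every solution has the totals $X_m$. Rounding $A^*$ and $B^*$ down gives an integer allocation of cost $(1+o(1))J^*$. Uniformly in $m$,
\begin{equation}\label{profile}
B_m^*\asymp\min\{f,\;Vm^{-s}\},\qquad
X_m\asymp\min\left\{Vm^{-s},\;\max\{f,\;Um^{-s}\}\right\}.
\end{equation}
In particular, if $\alpha\le\frac{3(\gamma-\beta)}{2(\delta+\gamma-1)}$, then
\[
A_m^*+B_m^*\asymp m^{-\frac{2\alpha}3}n^{\beta+\delta-\gamma\left(1-\frac{2\alpha}3\right)}\qquad\text{for all }m,
\]
and otherwise
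\[
A_m^*+B_m^*\asymp
\begin{cases}
m^{-\frac{2\alpha}3}n^{\delta+(1-\delta)\frac{2\alpha}3}&\text{for }m<m_1,\\
n^{\delta}&\text{for }m_1\le m<m_2,\\
m^{-\frac{2\alpha}3}n^{\beta+\delta-\gamma\left(1-\frac{2\alpha}3\right)}&\text{for }m\ge m_2.
\end{cases}
\]
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:alloc}.
\end{IEEEproof}

\begin{remark}
The baseline strategy of~\cite{DJS} lets each tier ignore the other, and is found there to be suboptimal. By Theorem~\ref{thm:alloc}, only the devices need to take the other tier into account, since $B^*$ does not depend on the device budget.
\end{remark}

We next recover \cite[Proposition~1]{DJS}, in which the devices store only the most popular objects.

\begin{proposition}\label{prop:split}
Under the assumptions of Theorem~\ref{thm:alloc}, let $m_0=\min\{m_1,m_2\}$. There is an order-optimal integer allocation with
\begin{align*}
A_m&\asymp\min\{U,V\}\,m^{-s}\quad\text{for }m<m_0,& A_m&=0\quad\text{for }m\ge m_0,\\
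B_m&\asymp f\quad\text{for }m<m_2,& B_m&\asymp Vm^{-s}\quad\text{for }m\ge m_2.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Take $B_m=\lfloor B_m^*\rfloor$. Take $A_m=\lfloor(1-s)Kf\,(m_0/m)^s\rfloor$ for $m<m_0$, and $A_m=0$ otherwise. All the numbers being rounded are $\Omega(fL/M)$ and so tend to infinity. Thus the stated orders hold and $B_m\ge1$. By \eqref{sum}, $\sum_mA_m\le Kfm_0\le nK$. Also $A_m\le KU=Kn(f/n)^{1-s}=o(n)$, so the allocation is feasible. Finally, \eqref{profile} gives $X_m\asymp A_m$ for $m<m_0$ and $X_m\asymp B_m$ for $m\ge m_0$. Hence the cost is $O(J^*)$.
\end{IEEEproof}

To state the resulting trade-off, let $\alpha_1=1+\frac{\gamma-\beta}{2(\gamma+\delta-1)}$, which lies in $(1,3/2]$. The three regimes of~\cite{DJS} and their exponents are
\[
b=\begin{cases}
0&\text{in Regime I: }\alpha\ge3/2,\\
(1-\delta)(3-2\alpha)&\text{in Regime II: }\alpha_1\le\alpha<3/2,\\
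1-\delta-\beta+\gamma\min\{3-2\alpha,1\}&\text{in Regime III: }\alpha<\alpha_1.
\end{cases}
\]
Let $\ell=(\log n)^{-2}$ if $\alpha=1$, let $\ell=(\log n)^3$ if $\alpha=3/2$, and let $\ell=1$ otherwise.

\begin{thm}\label{thm:final}
Assume \eqref{scaling} and $\alpha>0$. Then $n(J^*)^2\asymp n^b\ell$. Under Definitions~\ref{def:delay} and~\ref{def:thr}, the best trade-off over all integer allocations is
\[
\lambda(n)\asymp\frac{D(n)}{n^b\ell},\qquad\text{where}\qquad
\lambda(n)=O\left(\frac1{\sqrt{n^b\ell\log n}}\right).
\]
The last bound is met at $a\asymp\log n/n$. For $\alpha<3/2$, the allocation of Proposition~\ref{prop:split} attains this trade-off.
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{thm:tradeoff}, it suffices to find the order of $J^*$ and an integer allocation that attains it.

First let $\alpha<3/2$, so that Proposition~\ref{prop:split} supplies the allocation. Insert \eqref{profile} into the cost, and use $\min\{x,y\}^{-1/2}\asymp x^{-1/2}+y^{-1/2}$ and $\alpha-s/2=s$. This gives $H_\alpha(M)J^*\asymp T_1+T_2$, where
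\[
T_1=\frac{H_s(M)}{\sqrt V}\asymp\frac{M^{3/2-\alpha}}{\sqrt{fL}},\qquad
T_2=\frac1{\sqrt f}\sum_{m=1}^Mm^{-\alpha}\min\left\{1,(m/m_1)^{s/2}\right\}.
\]
If $\alpha\le1$, then $T_2\le H_\alpha(M)/\sqrt f=o(T_1)$, because $M/L$ grows as a positive power of $n$. Hence $n(J^*)^2\asymp n^{1-\delta-\beta+\gamma}\ell$. If $\alpha>1$, the terms with $m\le m_1$ contribute $\Theta(m_1^{1-\alpha})$ to the sum in $T_2$, and the others contribute $O(m_1^{1-\alpha})$. Hence
\[
n(J^*)^2\asymp n^{1-\delta-\beta+\gamma(3-2\alpha)}+n^{(1-\delta)(3-2\alpha)}.
\]
The second exponent is at least the first exactly when $\alpha\ge\alpha_1$.

Now let $\alpha\ge3/2$, and put $k=\lceil n/f\rceil\le M$. For any allocation with totals $x_m$ and cost $J$, H\"older's inequality gives
\[
H_s(k)=\sum_{m\le k}\left(\frac{m^{-\alpha}}{\sqrt{x_m}}\right)^{2/3}x_m^{1/3}
\le\left(H_\alpha(M)J\right)^{2/3}(nK+kf)^{1/3}.
\]
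Thus $nJ^2=\Omega(H_s(k)^3)$. Conversely, $A_m=\lceil nm^{-s}/(2H_s(M))\rceil$ and $B_m=0$ use at most $n/2+M\le n$ replicas and give $nJ^2=O(H_s(M)^3)$. Both $H_s(k)$ and $H_s(M)$ have order $\log n$ if $\alpha=3/2$, and order $1$ if $\alpha>3/2$.
\end{IEEEproof}

In \cite[Theorem~3]{DJS}, the range is written as $\lambda(n)=O(n^{-(b+\epsilon)/2})$ with $\epsilon>0$, which our range contains. The factor $\ell$ does not appear there, so at $\alpha\in\{1,3/2\}$ that formula must be read up to logarithms.

\begin{remark}\label{rem:bottleneck}
The mean load in Definition~\ref{def:thr} cannot in general be replaced by the maximum load. Let $\alpha<1$ and $\gamma-\beta<1-\delta$, as happens for $\gamma=0.9$ and $\beta=\delta=0.7$. Under Proposition~\ref{prop:split}, no device stores an object with $m\ge m_1$. These objects receive a fraction $1-O((m_1/M)^{1-\alpha})=1-o(1)$ of the requests. So when each device makes one request, some FAP serves $\Omega(n^{1-\delta})$ of them on average. The mean cell load at $a\asymp\log n/n$ is only $\Theta(\sqrt{n^b\log n})$, and $b/2=(1-\delta+\gamma-\beta)/2<1-\delta$. If FAPs transmit at a bounded rate, the long-run throughput per device is therefore $O(n^{\delta-1})$. This is polynomially below the top of the range in Theorem~\ref{thm:final} and, for small $\epsilon$, in \cite[Theorem~3]{DJS}.
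\end{remark}

\section{Concluding Remarks}\label{sec:end}
Under \eqref{scaling} and for $\alpha<3/2$, the two-tier allocation problem of a large network is solved by two successive water-fillings. The theorem of Do, Jeon, and Shin then amounts to the two estimates $v\asymp V$ and $u\asymp\min\{U,V\}$. Remark~\ref{rem:bottleneck} suggests a further problem, which is to find the optimal allocation when the load of each FAP is constrained as well as its storage.

\appendices

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
By \eqref{fill} and \eqref{total}, the number $m^sX_m=\max\{u,\min\{fm^s,v\}\}$ lies between $u$ and $\max\{u,v\}$. It equals $u$ if $A_m^*>0$, and it equals $\max\{u,v\}$ if $B_m^*<f$. Therefore the marginal return
\[
g_m=\frac{p_m}{2X_m^{3/2}}=\frac{(m^sX_m)^{-3/2}}{2H_\alpha(M)}
\]
takes its largest value $g_{\max}$ wherever $A_m^*>0$, and its smallest value $g_{\min}$ wherever $B_m^*<f$. It follows that, for any $(A,B)$ satisfying \eqref{budget} and every $m$,
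\[
g_m(A_m-A_m^*)\le g_{\max}(A_m-A_m^*),\qquad
g_m(B_m-B_m^*)\le g_{\min}(B_m-B_m^*).
\]
Indeed, the first is an equality unless $A_m^*=0$, in which case $A_m-A_m^*\ge0$. The second is an equality unless $B_m^*=f$, in which case $B_m-B_m^*\le0$. Since $A^*$ and $B^*$ exhaust their budgets, each right side has a nonpositive sum over $m$. The function $x^{-1/2}$ lies above its tangent lines, so
\[
J(A,B)\ge J(A^*,B^*)-\sum_{m=1}^Mg_m(A_m+B_m-X_m)\ge J(A^*,B^*).
\]
By strict convexity, the first inequality is strict unless $A_m+B_m=X_m$ for all $m$. (If some total is zero, the cost is infinite and there is nothing to prove.)\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:alloc}}\label{app:alloc}
Here $0<s<1$, so \eqref{sum} applies with $r=s$.

\textbf{The FAP level.} By \eqref{sum}, $fL=\sum_mB_m^*\le vM^{1-s}/(1-s)$. On the other hand, the smallest term $B_M^*$ is at most the average $fL/M<f$, so $vM^{-s}=B_M^*\le fL/M$. Together these give
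\[
(1-s)V\le v\le V.
\]

\textbf{The device level.} Since $X_m\ge um^{-s}$, every positive integer $k\le M$ satisfies
\[
uk^{1-s}\le\sum_{m\le k}X_m\le nK+f\min\{k,L\}.
\]
Taking $k=\lceil n/f\rceil$ gives $u=O(U)$. Taking $k=M$ gives $u=O(V)$, because $n=O(fL)$.

For the lower bound, if $u\ge v$ then $u=\Omega(V)$. If $u<v$, then $A_m^*>0$ forces $um^{-s}>f$, that is, $m<t$ with $t=(u/f)^{1/s}$. By \eqref{sum},
\[
nK=\sum_mA_m^*\le\frac{ut^{1-s}}{1-s}=\frac{ft}{1-s}.
\]
So $t=\Omega(n/f)$ and $u=ft^s=\Omega(U)$. In either case, $u\asymp\min\{U,V\}$.

\textbf{Conclusion.} Uniformly in $m$, we have $A_m^*\le u=O(n(f/n)^{1-s})=o(n)$ and $B_m^*\ge B_M^*\ge(1-s)fL/M\to\infty$. Thus \eqref{extra} holds, and Lemma~\ref{lem:opt} shows that $(A^*,B^*)$ solves \eqref{problem} and that the optimal totals are unique. Rounding down preserves feasibility and lowers each $X_m$ by less than $2=o(X_m)$, so it multiplies the cost by $1+o(1)$.

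Substituting the two levels into \eqref{fill} and \eqref{total} gives \eqref{profile}, since
\[
\max\left\{\min\{Um^{-s},Vm^{-s}\},\;\min\{f,Vm^{-s}\}\right\}
=\min\left\{Vm^{-s},\;\max\{f,Um^{-s}\}\right\}.
\]
Finally, compare the exponents of $m_1$ and $m_2$. If $\alpha\le\frac{3(\gamma-\beta)}{2(\delta+\gamma-1)}$, then $m_2=O(m_1)$, so $V=O(U)$ and $X_m\asymp Vm^{-s}$ for all $m$. Otherwise $m_1=o(m_2)$, and the right side above equals $Um^{-s}$ for $m<m_1$, equals $f$ for $m_1\le m<m_2$, and equals $Vm^{-s}$ for $m\ge m_2$.\hfill$\blacksquare$

\end{document}
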